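\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hw}{\widehat w}
\newcommand{\hJ}{\widehat{\mathcal J}}

\begin{document}

\title{A Short Proof of Efficiency for\\ Sliced $L^p$ Distributional Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced $L^p$ distributional balancing (SLDB) estimates an average treatment effect with ridge-penalised weights that align randomly projected covariate distributions. Zhang, Chen and Park (2026) showed that the estimator is $\sqrt n$-consistent, and that it is asymptotically normal and efficient when the penalty vanishes at a suitable rate. We give a short, self-contained proof of their full theorem for every $p\in[1,\infty)$. We compare the fitted weights with one explicit weight vector, in which each half of the sample cancels, cell by cell, the error that inverse propensity weighting makes on the other half. The imbalance of this vector is a sum of two conditionally i.i.d.\ centred sums, so a moment inequality controls it. No empirical process theory, dual problem or spectral estimate is needed. The argument also proves more. The penalty may decay as $n^{-\alpha}$ for any $\alpha<1/d$, in place of $\alpha<1/(2d-1)$, and the propensity score need not be smooth.
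\end{abstract}

\section{Introduction}\label{sec:intro}

In an observational study, treated and control units usually differ in their covariates, and a direct comparison of their outcomes is biased. Balancing methods reweight each group to resemble the whole sample before any outcome is examined. Distributional balancing asks for this resemblance to hold for the entire covariate law \citep{WongChan2018,Kallus2020,HulingMak2024}.

\citet{ZCP2026} introduced sliced $L^p$ distributional balancing (SLDB), which measures imbalance by $L^p$ distances between distribution functions along random directions. Their main result, Theorem~1 of that paper, gives a rate of balance, $\sqrt n$-consistency, recovery of the inverse propensity weights, and asymptotic efficiency. Several features make such a result look hard to prove. The weights are defined implicitly and are constrained to be non-negative. The criterion is not quadratic unless $p=2$. The same random directions enter every term of the objective that the weights are fitted to.

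The simplest way to study a minimiser is to compare it with a competitor. The usual competitor, the vector of true inverse propensity weights, is too imbalanced to show that the bias is negligible; see Section~\ref{sec:existing}. This suggests the following question.
\begin{center}
\textit{Does the whole theorem follow from a comparison\\ with one better, but still explicit, weight vector?}
\end{center}

We show that it does. Our contributions are as follows.
\begin{itemize}
\item[(a)] \textit{Construction}. We define comparison weights by the one-line formula \eqref{eq:wcirc}. They are uniformly close to the inverse propensity weights, yet they can be made far better balanced. Their imbalance is linear in centred treatment indicators, conditionally on half of the sample, so there is no bias term to estimate.
\item[(b)] \textit{Proof}. We derive all parts of the theorem from this comparison. One argument covers every $p$ and both penalty regimes. Recovery of the inverse propensity weights follows by expanding a square, and asymptotic normality follows from the central limit theorem for i.i.d.\ variables.
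\item[(c)] \textit{Weaker conditions}. The range of the penalty exponent grows from $\alpha<1/(2d-1)$ to $\alpha<1/d$, and the smoothness assumption on the inverse propensity score is removed.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and reviews earlier arguments. Section~\ref{sec:method} defines the estimator and the comparison weights. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\section{Preliminary}\label{sec:prelim}

\subsection{Setup}

The data are i.i.d.\ copies $(X_i,A_i,Y_i)$, $i=1,\ldots,n$, of a covariate vector $X$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. The potential outcomes are $Y(0)$ and $Y(1)$. Put
\[
e_a(x)=P(A=a\mid X=x),\qquad \mu_a(x)=\E(Y\mid A=a,X=x),
\]
and let $\sigma_a^2(x)$ be the corresponding conditional variance of $Y$. We write $r=1/e_A(X)$ and $r_i=1/e_{A_i}(X_i)$ for the inverse propensity weights, and $D=\{(X_i,A_i)\}_{i=1}^n$ for the design.

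\begin{assumption}[Covariate Support]\label{as:support}
$X$ takes values in $\X=[0,1]^d$.
\end{assumption}

\begin{assumption}[Causal Inference]\label{as:causal}
We have $Y=Y(A)$, each $Y(a)$ is independent of $A$ given $X$, and $\eta\le e_1\le1-\eta$ on $\X$ for some $\eta>0$.
\end{assumption}

\noindent The average treatment effect $\tau=\E\{Y(1)-Y(0)\}$ then equals $\E\{\mu_1(X)-\mu_0(X)\}$.

Let $\mathcal W^{s,2}$ denote the fractional Sobolev space of order $s$. When $s>d/2$, its elements are identified with their continuous versions. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the sample or on a projection direction.

\subsection{Existing Approaches}\label{sec:existing}

There are three main routes to the asymptotics of a weighting estimator. The first compares the objective with its value at the true inverse propensity weights. This gives $\sqrt n$-consistency \citep{WongChan2018,Kallus2020}. As \citet[Section~1.1]{HMZ2019} explain, it cannot give more, because those weights themselves have imbalance of order $n^{-1/2}$. The second route fits or calibrates the weights over a growing sieve, and relies on smoothness of the propensity score \citep{HIR2003,CYZ2016,WangZubizarreta2020}.

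The third route analyses minimax linear weights. \citet{HirshbergWager2021} use empirical process theory to show that these weights converge to the inverse propensity weights. \citet{HMZ2019} prove efficiency of the unaugmented kernel estimator through its representation as a kernel ridge regression, with no smoothness condition on the propensity score. \citet{Kong2025} treats Donsker classes that contain a multiple of the inverse propensity score. These results concern unconstrained weights and a fixed function class, so they do not cover SLDB.

We follow the first route with a different competitor. The ingredients have known sources. Our comparison weights are the weights implicit in a cross-fitted augmented estimator \citep{RRZ1994,Chernozhukov2018} that uses the true propensity score and a histogram regression. The gain from stratification, where only the cells cut by a boundary contribute error, is classical in numerical integration and discrepancy theory \citep{Haber1966,BeckChen1987}. The random directions are handled by a leave-one-out stability argument of the kind developed by \citet{BousquetElisseeff2002} and \citet{Zhang2003}; see also \citet[Chapter~13]{SSBD2014}. Fourier analysis is a standard tool for sliced distances \citep[e.g.,][]{BobkovGotze2024}, and the fact that the SLDB criterion controls a Sobolev class is due to \citet{ZCP2026}.

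The proofs of \citet{ZCP2026} are in a supplement that was not available to us, and individual steps may overlap with ours. In particular, we claim no novelty for Lemmas~\ref{lem:stability} and~\ref{lem:sobolev}. We use no result of that paper, and we prove all three of our lemmas in full.

\section{Methodology}\label{sec:method}

\subsection{The SLDB Estimator}

Fix $p\in[1,\infty)$, and let $\sigma$ be the uniform law on the unit sphere $\mathbb S^{d-1}$. For a finite signed measure $\nu$ on $\X$ with total mass zero, define
\[
G_\nu^\theta(t)=\nu\{x:\theta^\top x\le t\},\qquad
\rho_p(\nu)=\int_{\mathbb S^{d-1}}\|G_\nu^\theta\|_p^2\,d\sigma(\theta),
\]
where $\|\cdot\|_p$ is the norm of $L^p(\R)$. Since $G_\nu^\theta$ vanishes outside $[-\sqrt d,\sqrt d]$, H\"older's inequality gives
\begin{equation}\label{eq:nested}
\|G_\nu^\theta\|_{q}\le C\|G_\nu^\theta\|_{q'}\qquad(1\le q\le q').
\end{equation}

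Let $\Omega$ be the set of non-negative vectors $w\in\R^n$ whose entries sum to one within each treatment arm. We work throughout on the event that both arms are non-empty, which depends only on $D$ and has probability tending to one. The imbalance of $w\in\Omega$ in arm $a$ is
\[
\nu_{a,w}=\sum_{i:A_i=a}w_i\delta_{X_i}-\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
Thus $\rho_p(\nu_{a,w})$ is the quantity written $\rho_p(F_{n,a,w},F_n)$ by \citet{ZCP2026}. Put
\[
h_\theta(w)=\Big\{\|G^\theta_{\nu_{1,w}}\|_p^2+\|G^\theta_{\nu_{0,w}}\|_p^2+\|G^\theta_{\nu_{1,w}}-G^\theta_{\nu_{0,w}}\|_p^2\Big\}^{1/2},
\qquad
\mathcal L(w)=\int h_\theta(w)^2\,d\sigma(\theta).
\]
By the triangle inequality,
\begin{equation}\label{eq:sandwich}
\sum_{a=0}^1\rho_p(\nu_{a,w})\le\mathcal L(w)\le3\sum_{a=0}^1\rho_p(\nu_{a,w}).
\end{equation}
Draw $\theta_1,\ldots,\theta_{L_n}$ i.i.d.\ from $\sigma$, independently of the data. For a penalty $\lambda_n>0$, the SLDB objective, weights and estimator are
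\[
\hJ(w)=\frac1{L_n}\sum_{\ell=1}^{L_n}h_{\theta_\ell}(w)^2+\lambda_n\|w\|_2^2,\qquad
\hw=\argmin_{w\in\Omega}\hJ(w),\qquad
\widehat\tau=\sum_{i=1}^n\hw_i(2A_i-1)Y_i .
\]
Each $h_\theta^2$ is convex, being a sum of squared norms of affine maps. Hence the minimiser is unique.

\subsection{Cross-fitted Comparison Weights}\label{sec:comparison}

The following weights depend on the unknown propensity score and are used only in the proof. Partition $\X$ into $k^d$ cubical cells of side $1/k$, and let $Q(x)$ be the cell containing $x$. Let $I_1$ and $I_2$ be the odd and the even indices, and write $j'=3-j$ for $j\in\{1,2\}$.

We treat each arm $a$ separately and suppress $a$ in the notation. The variables
\[
\xi_i=\ind(A_i=a)\,r_i-1\qquad\text{satisfy}\qquad \E(\xi_i\mid X_i)=0,\quad|\xi_i|\le1/\eta .
\]
For each cell $Q$ and half $j$, put
\[
S_{Q,j}=\sum_{i\in I_j}\xi_i\,\ind(X_i\in Q),\qquad
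N_{Q,j}=\sum_{i\in I_j}\ind(X_i\in Q,\,A_i=a).
\]
Here $S_{Q,j}$ is the excess weight that inverse propensity weighting places in cell $Q$ on half $j$. We remove this excess evenly from the arm-$a$ units of the same cell in the \emph{other} half:
\begin{equation}\label{eq:wcirc}
n w_i^\circ=r_i-\frac{S_{Q,j'}}{N_{Q,j}}\qquad\text{for } i\in I_j,\ X_i\in Q,\ A_i=a .
\end{equation}

Let $\pi_{Q,j}$ be the empirical distribution of the $N_{Q,j}$ covariate values counted above, or the point mass at the centre of $Q$ if $N_{Q,j}=0$. When all the $N_{Q,j}$ are positive, collecting terms in \eqref{eq:wcirc} gives
\begin{equation}\label{eq:key}
\nu_{a,w^\circ}=\gamma_1+\gamma_2,\qquad
\gamma_j=\frac1n\sum_{i\in I_j}\xi_i\big(\delta_{X_i}-\pi_{Q(X_i),j'}\big).
\end{equation}
Each summand of $\gamma_j$ has total mass zero and is supported in one cell. Given the other half of the sample, the summands are i.i.d.\ and centred. These are the only properties of $\gamma_j$ that we need, apart from boundedness.

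\section{Theory}\label{sec:theory}

The remaining assumptions are those of \citet{ZCP2026}, with a wider range for $\alpha$.

\begin{assumption}[Hyperparameters]\label{as:tuning}
$\lambda_n\asymp n^{-\alpha}$ with $0\le\alpha<1/d$, and $L_n\ge12(4d)^{1/p}n/(\kappa\lambda_n)$ for some $\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}[Outcome Regression Smoothness]\label{as:smooth}
$\mu_0,\mu_1\in\mathcal W^{s,2}(\X)$ for some $s>d/2+\max\{1/p,1/2\}$.
\end{assumption}

\begin{assumption}[Outcome Moment Conditions]\label{as:moments}
For each $a$, the function $\sigma_a^2$ is bounded on $\X$ and $\mu_a(X)$ has finite variance.
\end{assumption}

\noindent The last assumption is needed only when the penalty vanishes.

\begin{assumption}[Bounded Covariate Density]\label{as:density}
$X$ has a density on $\X$ with values in an interval $[\underline f,\overline f]\subset(0,\infty)$.
\end{assumption}

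\begin{theorem}\label{thm:main}
Fix $p\in[1,\infty)$ and let Assumptions~\ref{as:support}--\ref{as:moments} hold. Suppose that either \textup{(i)} $\alpha=0$, or \textup{(ii)} $0<\alpha<1/d$ and Assumption~\ref{as:density} holds.
\begin{enumerate}
\item[(a)] For $a\in\{0,1\}$,
\[
\rho_p(\nu_{a,\hw})=\Op(\lambda_n/n),\qquad
\Big(\int\mu_a\,d\nu_{a,\hw}\Big)^2=\Op(\lambda_n/n).
\]
\item[(b)] $(\widehat\tau-\tau)^2=\Op(1/n)$.
\item[(c)] In case \textup{(ii)},
\[
\frac1n\sum_{i=1}^n\ind(A_i=a)\Big\{n\hw_i-\frac1{e_a(X_i)}\Big\}^2=o_p(1),\qquad a\in\{0,1\},
\]
and $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2_{\mathrm{ATE}})$, where
\[
\sigma^2_{\mathrm{ATE}}=\E\bigg[\frac{\sigma_1^2(X)}{e_1(X)}+\frac{\sigma_0^2(X)}{e_0(X)}+\{\mu_1(X)-\mu_0(X)-\tau\}^2\bigg]
\]
is the efficiency bound of \citet{Hahn1998}.
\end{enumerate}
\end{theorem}

\noindent Theorem~1 of \citet{ZCP2026} has the same conclusions. It assumes in addition that $\alpha<1/(2d-1)$ and, for part (c), that $1/e_0$ and $1/e_1$ are as smooth as the outcome regressions are required to be. Since $1/(2d-1)\le1/d$, it is a special case of Theorem~\ref{thm:main}.

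Why does one comparison suffice? A hyperplane cuts only a fraction $\mathcal O(1/k)$ of the cells, so \eqref{eq:key} gives $\mathcal L(w^\circ)=\Op\{1/(nk)\}$. In case (ii), we can choose $k$ so that this is negligible beside the penalty term. The inequality $\hJ(\hw)\le\hJ(w^\circ)$ then shows that $\hw$ is well balanced and that $n\hw$ has, asymptotically, no larger mean square than $(r_i)$. Balance says that $n\hw$ and $(r_i)$ have the same limiting averages against smooth functions. In a Hilbert space, weak convergence together with such a norm bound implies strong convergence. This is the Radon--Riesz argument, and it needs no regularity of the limit.

\section{Discussion}\label{sec:discussion}

The asymptotic theory of SLDB reduces to exhibiting one weight vector with small imbalance and nearly minimal norm. Cross-fitting supplies such a vector. Although the estimator uses neither sample splitting nor augmentation, it inherits their benefit because it minimises over a set that contains the cross-fitted augmented weights.

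The restriction $\alpha<1/d$ enters only through the need for many observations in each cell, and the lower bound on the density is used only for the same purpose. We have treated the exact minimiser and the average treatment effect. We have not revisited the variance estimator or the other estimands considered by \citet{ZCP2026}.

\appendix
\section{Proofs}\label{app:proofs}

Besides the law of large numbers and the central limit theorem, we use three classical facts.
\begin{itemize}
\item \textit{Rosenthal's inequality} \citep{Rosenthal1970}. For $q\ge2$ and independent centred $V_i$, we have $\E|\sum V_i|^q\le C_q\{(\sum\E V_i^2)^{q/2}+\sum\E|V_i|^q\}$. In particular,
\begin{equation}\label{eq:rosenthal}
\E\Big|\sum V_i\Big|^q\le C_{q,b}\,v^{q/2}\qquad\text{if } |V_i|\le b,\ \ \sum\E V_i^2\le v\ \text{ and }\ v\ge1 .
\end{equation}
\item \textit{The Hausdorff--Young inequality}. For $1\le q\le2$, the Fourier transform is bounded from $L^q(\R)$ to $L^{q/(q-1)}(\R)$.
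\item \textit{Sobolev extension} \citep[Chapter~3 and Appendix~A]{McLean2000}. Every element of $\mathcal W^{s,2}(\X)$ is the restriction of an element of $\mathcal W^{s,2}(\R^d)$.
\end{itemize}
We also use Markov's inequality in conditional form: if $U_n\ge0$ has a conditional expectation that is $\Op(a_n)$, or $o_p(a_n)$, then so is $U_n$. Assumptions~\ref{as:support} and~\ref{as:causal} are in force throughout.

\subsection{The Comparison Weights}

\begin{lemma}\label{lem:comparison}
Let $k=\lceil n^\beta\rceil$, where either $\beta=0$, or $0<\beta<1/d$ and Assumption~\ref{as:density} holds. Then there is $w^\circ\in\Omega$, depending only on $D$, such that
\[
\max_i|nw_i^\circ-r_i|=o_p(1),\qquad \mathcal L(w^\circ)=\Op\{1/(nk)\}.
\]
\end{lemma}

\begin{proof}
\textit{Feasibility.} Put $m=n/k^d\asymp n^{1-\beta d}$. Every cell has probability of order $k^{-d}$; this is trivial when $k=1$. Hence $\E N_{Q,j}\ge cm$, and both $S_{Q,j}$ and $N_{Q,j}-\E N_{Q,j}$ are sums of bounded independent centred variables with total variance at most $Cm$. By \eqref{eq:rosenthal}, Markov's inequality and a union bound, all these sums, for both arms, are at most $m^{2/3}$ in absolute value with probability at least $1-C_qk^dm^{-q/6}$. This tends to one if $q$ is fixed large enough.

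On that event, and for large $n$, all $N_{Q,j}$ are positive and the weights \eqref{eq:wcirc} satisfy $|nw_i^\circ-r_i|\le Cm^{-1/3}$. They are non-negative because $r_i\ge1$. They sum to one in each arm because the measure \eqref{eq:key} has total mass zero. Off the event, take $w^\circ$ uniform within each arm.

\textit{Balance.} Fix $a$, $j$, $\theta$ and $t$, and let $H=\{x:\theta^\top x\le t\}$. Then
\[
nG^\theta_{\gamma_j}(t)=\sum_{i\in I_j}\xi_i\big\{\ind(X_i\in H)-\pi_{Q(X_i),j'}(H)\big\}.
\]
Given the observations in $I_{j'}$, the summands are independent, centred and bounded by $1/\eta$. The $i$th summand vanishes if the cell $Q(X_i)$ lies inside $H$ or is disjoint from $H$. It can therefore be non-zero only if $|\theta^\top X_i-t|\le\sqrt d/k$.

This has probability at most $C/k$. For $k=1$ there is nothing to prove. Otherwise, integrating first over a coordinate in which $\theta$ has absolute value at least $d^{-1/2}$ gives the bound $2d\overline f/k$.

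Now apply \eqref{eq:rosenthal} conditionally, with $v=Cn/k$ and $q=\max\{p,2\}$, to get $\E|G^\theta_{\gamma_j}(t)|^q\le C(nk)^{-q/2}$. By \eqref{eq:nested} and Jensen's inequality,
\[
\E\|G^\theta_{\gamma_j}\|_p^2\le C\bigg\{\int_{-\sqrt d}^{\sqrt d}\E|G^\theta_{\gamma_j}(t)|^q\,dt\bigg\}^{2/q}\le\frac{C}{nk}.
\]
Integrating over $\theta$ gives $\E\rho_p(\gamma_1+\gamma_2)\le C/(nk)$. Since \eqref{eq:key} holds with probability tending to one, the claim follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{The Random Directions}

\begin{lemma}\label{lem:stability}
Under Assumption~\ref{as:tuning}, every $w\in\Omega$ that depends only on $D$ satisfies
\[
\E\{\mathcal L(\hw)\mid D\}\le3\{\mathcal L(w)+\lambda_n\|w\|_2^2\}.
\]
\end{lemma}

\begin{proof}
Condition on $D$. Replacing $w$ by $w'$ changes each of the three functions in the definition of $h_\theta$ by at most $\|w-w'\|_1\le\sqrt n\|w-w'\|_2$, and only on an interval of length $2\sqrt d$. Hence
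\begin{equation}\label{eq:lip}
|h_\theta(w)-h_\theta(w')|^2\le3(4d)^{1/p}n\|w-w'\|_2^2\le\tfrac14L_n\lambda_n\|w-w'\|_2^2 .
\end{equation}
Draw one more independent direction $\theta_0$, and let $w^+$ minimise $\hJ+h_{\theta_0}^2/L_n$ over $\Omega$. Put $u=h_{\theta_0}(\hw)$ and $v=h_{\theta_0}(w^+)$. Strong convexity of $\hJ$ and the definition of $w^+$ give
\[
\lambda_n\|w^+-\hw\|_2^2\le\hJ(w^+)-\hJ(\hw)\le(u^2-v^2)/L_n .
\]
With \eqref{eq:lip}, this yields $4(u-v)^2\le u^2-v^2$. Thus $u\le5v/3$, and so $u^2\le3v^2$.

Because $\theta_0$ is independent of $\hw$, we have $\E u^2=\E\mathcal L(\hw)$. Because $w^+$ is a symmetric function of $\theta_0,\ldots,\theta_{L_n}$ and minimises its objective,
\[
(L_n+1)\,\E v^2=\E\sum_{\ell=0}^{L_n}h_{\theta_\ell}(w^+)^2\le(L_n+1)\mathcal L(w)+L_n\lambda_n\|w\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Smooth Test Functions}

\begin{lemma}\label{lem:sobolev}
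Let $f\in\mathcal W^{s,2}(\X)$ with $s>d/2+\max\{1/p,1/2\}$. There is a constant $C_f$ such that $(\int f\,d\nu)^2\le C_f\,\rho_p(\nu)$ for every finite signed measure $\nu$ on $\X$ with total mass zero.
\end{lemma}

\begin{proof}
By Sobolev extension, $f(x)=\int e^{\mathrm i\zeta^\top x}\psi(\zeta)\,d\zeta$ on $\X$, where $\int|\psi(\zeta)|^2(1+|\zeta|^2)^s\,d\zeta<\infty$. The function $\psi$ is integrable because $s>d/2$. Put $\widehat\nu(\zeta)=\int e^{\mathrm i\zeta^\top x}d\nu(x)$ and $\widehat G^\theta(z)=\int e^{\mathrm izt}G^\theta_\nu(t)\,dt$. Integration by parts gives $\widehat\nu(z\theta)=-\mathrm iz\,\widehat G^\theta(z)$. By Fubini's theorem, the Cauchy--Schwarz inequality and polar coordinates,
\[
\Big(\int f\,d\nu\Big)^2\le C_f\int_{\R^d}\frac{|\widehat\nu(\zeta)|^2}{(1+|\zeta|^2)^s}\,d\zeta
\le C_f\int_{\mathbb S^{d-1}}\int_0^\infty\omega(z)\,|\widehat G^\theta(z)|^2\,dz\,d\sigma(\theta),
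\]
where $\omega(z)=z^{d+1}(1+z^2)^{-s}$.

Let $q=\min\{p,2\}$. The condition on $s$ reads $2s-d-1>(2-q)/q$, so $\omega\in L^{q/(2-q)}(0,\infty)$, with the exponent read as $\infty$ when $q=2$. H\"older's inequality, the Hausdorff--Young inequality and \eqref{eq:nested} bound the inner integral by
\[
\|\omega\|_{q/(2-q)}\,\|\widehat G^\theta\|^2_{q/(q-1)}\le C\|G_\nu^\theta\|_q^2\le C\|G_\nu^\theta\|_p^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $w^\circ$ from Lemma~\ref{lem:comparison}, with $\beta=0$ in case (i) and with $\alpha<\beta<1/d$ in case (ii). Then $1/(k\lambda_n)$ is bounded in case (i) and tends to zero in case (ii). Also $n\|w^\circ\|_2^2\xrightarrow{p}\E r^2$, by that lemma and the law of large numbers.

\medskip\noindent\textit{Part (a).} We have $\mathcal L(w^\circ)+\lambda_n\|w^\circ\|_2^2=\Op(\lambda_n/n)$. Lemma~\ref{lem:stability} and \eqref{eq:sandwich} give $\rho_p(\nu_{a,\hw})=\Op(\lambda_n/n)$. Lemma~\ref{lem:sobolev} with $f=\mu_a$ gives the second claim.

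\medskip\noindent\textit{Part (b).} The non-negative variable $\hJ(w^\circ)-\lambda_n\|w^\circ\|_2^2$ has conditional expectation $\mathcal L(w^\circ)$ given $D$, so it is $\Op\{1/(nk)\}$. Since $\lambda_n\|\hw\|_2^2\le\hJ(\hw)\le\hJ(w^\circ)$,
\begin{equation}\label{eq:norm}
n\|\hw\|_2^2\le\E r^2+o_p(1)+\Op\{1/(k\lambda_n)\}.
\end{equation}
In particular, $\Delta_n=n^{-1}\sum_i(n\hw_i-r_i)^2$ is $\Op(1)$.

Put $\varepsilon_i=(2A_i-1)\{Y_i-\mu_{A_i}(X_i)\}$ and $\phi_i=\mu_1(X_i)-\mu_0(X_i)-\tau+r_i\varepsilon_i$. The $\phi_i$ are i.i.d.\ with mean zero and variance $\sigma^2_{\mathrm{ATE}}<\infty$, and
\[
\widehat\tau-\tau=\frac1n\sum_{i=1}^n\phi_i+\int\mu_1\,d\nu_{1,\hw}-\int\mu_0\,d\nu_{0,\hw}+R_n,
\qquad R_n=\frac1n\sum_{i=1}^n(n\hw_i-r_i)\varepsilon_i .
\]
Given $D$ and the directions, $\hw$ is fixed and the $\varepsilon_i$ are independent and centred, with bounded variances. The conditional expectation of $nR_n^2$ is thus at most $C\Delta_n$. Together with part (a), this gives
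\begin{equation}\label{eq:linear}
\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+\Op(\lambda_n^{1/2})+\sqrt nR_n,
\end{equation}
where $\sqrt nR_n$ is $\Op(1)$, and is $o_p(1)$ whenever $\Delta_n=o_p(1)$. This proves (b).

\medskip\noindent\textit{Part (c).} In case (ii), $\lambda_n\to0$. By \eqref{eq:linear} and the central limit theorem, both claims follow once we show that $\Delta_n=o_p(1)$.

Fix polynomials $g_0$ and $g_1$, and write $b=g_A(X)$ and $b_i=g_{A_i}(X_i)$. Part (a) and Lemma~\ref{lem:sobolev} give $\int g_a\,d\nu_{a,\hw}=o_p(1)$. Hence
\[
\sum_{i=1}^n\hw_ib_i\xrightarrow{p}\E g_0(X)+\E g_1(X)=\E(rb).
\]
The last term of \eqref{eq:norm} is now $o_p(1)$, so
\[
\frac1n\sum_{i=1}^n(n\hw_i-b_i)^2=n\|\hw\|_2^2-2\sum_{i=1}^n\hw_ib_i+\frac1n\sum_{i=1}^nb_i^2\le\E(r-b)^2+o_p(1).
\]
Since also $n^{-1}\sum_i(b_i-r_i)^2\xrightarrow{p}\E(r-b)^2$, we obtain $\Delta_n\le4\,\E(r-b)^2+o_p(1)$. Polynomials are dense in $L^2$ of the law of $X$, and $1/e_0$ and $1/e_1$ are bounded. We can therefore make $\E(r-b)^2$ as small as we wish, and so $\Delta_n=o_p(1)$. \qed

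\end{document}
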